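# The Simulation Cost of Online Risk Monitoring: Diffusions Versus Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk manager observes a Markov process of risk factors and wants to know, at every instant, the conditional probability of a large terminal loss. We study how accurately this can be done when the model is known, the portfolio is a black-box function of the terminal factors, and only $n$ portfolio revaluations can be made while the market moves. Only revaluations are counted as cost. For every diffusion with sub-Gaussian likelihood-ratio weights, we construct a real-time monitor whose time-averaged root-mean-square error is $O(n^{-1/2}\log^3 n)$. The constant depends on neither the dimension nor the portfolio. The class contains all smooth elliptic diffusions with a complete intrinsic metric and Bakry–Émery curvature bounded below. Jumps change the exponent. If the factors are independent copies of any Lévy process with jumps, the minimax error is of order $n^{-1/4}$ once the number of factors is large and at least the total number of revaluations, offline and online. The same barrier holds for Brownian factors if the online scenarios are ordinary continuations of the observed path.

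**Keywords:** online risk monitoring • simulation analytics • minimax rate • curse of dimensionality • convex order

## 1. Introduction

Revaluing a large portfolio in one scenario is expensive, because its instruments may have to be priced by inner simulations (Gordy and Juneja 2010). With $n$ revaluations, ordinary Monte Carlo estimates the probability of a large loss with an error of order $n^{-1/2}$, for any portfolio and any number of risk factors. The estimate, however, refers to one state of the market, and it starts to age as soon as the market moves.

Jiang et al. (2019) call the task of keeping the estimate current the *online risk-monitoring problem*. They fit a logistic regression to paths simulated in advance, and they improve it by regularization, by perturbing the paths, and by adding simulations from the observed state. Their guarantees assume that the logistic model is true and that the dimension is fixed. This leaves a basic question open. Can a *moving* conditional probability be followed with the guarantee that Monte Carlo gives for a fixed one, that is, at the rate $n^{-1/2}$, for every portfolio and in every dimension?

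There is a natural reason to expect not. Over a period of length $h$, the probability moves by about $\sqrt h$, and the $nh$ revaluations made in that period have a sampling error of about $(nh)^{-1/2}$. The best compromise is $n^{-1/4}$. We show that this reasoning is correct for jump models and can be circumvented for a broad class of nonlinear diffusions.

First, for diffusions with sub-Gaussian likelihood-ratio weights, we estimate the *change* of the conditional probability over a period of length $h$ from a single revaluation. Away from the horizon, the estimator is bounded by a multiple of $\sqrt h$, up to a logarithm, and has negligible bias. It needs no regularity of the portfolio and has no dependence on the dimension.

Second, we combine these estimators into a monitor that revalues at a constant pace and has error $n^{-1/2}$, up to logarithms, simultaneously at all times bounded away from the horizon. Thus, counted in revaluations, following the risk continuously costs about as much as estimating it once.

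Third, we prove matching lower bounds when the dimension is large and at least the total budget. For independent copies of a nondeterministic Lévy process, they give the following complete list of dimension-free minimax rates, up to logarithms.

| Risk factors | Offline only | Continuations of the observed path | Arbitrary scenarios |
|---|---|---|---|
| Without jumps | no convergence | $n^{-1/4}$ | $n^{-1/2}$ |
| With jumps | no convergence | $n^{-1/4}$ | $n^{-1/4}$ |

### 1.1. Literature Review

Three strands of research are relevant. The first is the online use of offline simulation (Hong and Jiang 2019, Jiang et al. 2019). It includes kernel methods for the portfolio value process (Boudabsa and Filipović 2022) and quantile forests for real-time value-at-risk (Wang et al. 2026). Likelihood-ratio reuse (Broadie and Glasserman 2004, Feng and Staum 2017) needs no regression model, but its variance grows with the dimension. For $d$ Brownian factors and horizon one, the weight that conditions an offline scenario on the state at time $t$ has second moment $(1-t)^{-d}$. Theorem 3 shows that no purely offline method has a dimension-free guarantee.

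The second strand is the estimation of slowly changing quantities. Dharangutte and Musco (2021), Woodruff et al. (2022), and Gokhale et al. (2026) save work by estimating differences. Our dyadic schedule follows the binary tree of Woodruff et al. and the multilevel idea of Giles (2008). These methods start from a low-variance estimator of a difference. Our main task is to construct one, because in high dimension the conditional laws at nearby times can be almost mutually singular.

The third strand is Gaussian analysis. De et al. (2019) estimate directional derivatives of a Gaussian smoothing with a number of queries that is dimension-free and polynomial in the accuracy. Lemma 3 is a device from Pisier's work on $K$-convexity, and Section 4.4 uses the Maurey–Pisier rotation (see Pisier 1989 for both). Lemma 1 is a dual form of the martingale covariance identity, in the spirit of Ivanisvili et al. (2020). To leave the Gaussian setting, we use the comparison theorem of van Handel (2025), which builds on work of Fernique, Talagrand, and J. Liu. We know of no earlier dimension-free monitoring guarantee at the Monte Carlo rate for nonlinear diffusions, and no earlier separation of diffusions from jumps for this problem.

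Section 2 states the problem, and Section 3 gives a baseline. Section 4 treats diffusions, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Statement

Let $S=(S_t)_{0\le t\le1}$ be a càdlàg Markov process in $\mathbb R^d$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. It has a deterministic initial value and jointly measurable transition kernels $P_{s,t}(x,dy)$. For a Borel function $f:\mathbb R^d\to[0,1]$, the target is the càdlàg martingale
$$p_t=\mathrm E[f(S_1)\mid\mathcal F_t]=P_{t,1}f(S_t).$$
If $L(x)$ is the terminal loss in scenario $x$ and $f=1\{L>y\}$, then $p_t$ is the conditional exceedance probability.

### 2.1. Monitors

A *monitor* knows the model and observes $S$. It learns about $f$ only through *revaluations*, each of which returns $f(x)$ at a chosen scenario $x$. It makes at most $N$ offline revaluations at time zero and at most $n$ online revaluations. The launch times, the scenarios, and the reported estimates $\hat p_t$ are measurable, nonanticipating functions of the observed path, the earlier results, and an independent random seed. Other computation, including scenario generation, is not counted.

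A monitor is *paced* if its online revaluations run one at a time, each takes time $1/n$, and each result becomes available only on completion. Our upper bounds use paced monitors. Our lower bounds allow instantaneous revaluations at arbitrary times.

In a *restart monitor*, an online scenario launched at time $t$ is drawn from $P_{t,1}(S_t,\cdot)$ with fresh randomness. The offline scenarios and the processing of results are unrestricted. This is the form of additional simulation in section 6 of Jiang et al. (2019).

### 2.2. Performance Measure

We measure accuracy by
$$\mathrm{MSE}=\int_0^1\mathrm E(\hat p_t-p_t)^2\,dt,$$
where the expectation is over the market path and the seed. For diffusions, we also bound the largest error over time. Throughout, $C$ denotes a universal constant, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the $L^2$ norm.

## 3. Additional Simulation from the Current State

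Let $\bar m=\lceil\sqrt n\,\rceil$. At time $j/n$, for $0\le j<n$, revalue a scenario drawn from $P_{j/n,1}(S_{j/n},\cdot)$, and call the result $Y_j$. Let $Y_{-1},\dots,Y_{-\bar m}$ be offline results for scenarios drawn from $P_{0,1}(S_0,\cdot)$. During $[i/n,(i+1)/n)$, report the average of $Y_{i-1},\dots,Y_{i-\bar m}$.

**Proposition 1.** *For every Markov model, every $f$, and every $n\ge1$, this paced restart monitor has $\mathrm{MSE}\le n^{-1/2}$.*

The root-mean-square error $n^{-1/4}$ is therefore always available. The rest of the paper asks when it can be improved.

## 4. Monitoring Diffusions at the Monte Carlo Rate

### 4.1. The Models

We make one assumption on the model and none on the portfolio.

**Assumption 1.** *There are $\kappa\ge1$, a $k$-dimensional $(\mathcal F_t)$-Brownian motion $W$, and a jointly Borel function $a_{s,t}(x,y)\in\mathbb R^k$ with the following properties.*

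*(i) For all $0\le s<t\le1$, all $x$, and all $\lambda\in\mathbb R^k$,*
$$\int e^{\langle\lambda,a_{s,t}(x,y)\rangle}P_{s,t}(x,dy)\le\exp\left(\frac{\kappa^2|\lambda|^2}{2(t-s)}\right).$$

*(ii) For bounded Borel $g$, let $D_{s,t}g(x)=\int g(y)a_{s,t}(x,y)P_{s,t}(x,dy)$. For every $t$,*
$$g(S_t)=\mathrm E g(S_t)+\int_0^t\langle D_{s,t}g(S_s),dW_s\rangle,$$
*where the integrand is square integrable with respect to time and probability.*

For a diffusion with volatility matrix $\sigma$ and a smooth transition density, $a_{s,t}$ is $\sigma(x)^\top$ times the $x$-gradient of the log density. This is the likelihood-ratio weight for deltas. Part (ii) is then the delta-hedging identity, and part (i) says that the weight has Gaussian tails in every direction. Part (i) implies that the weight is centered and that
$$\int\langle\lambda,a_{s,t}(x,y)\rangle^2P_{s,t}(x,dy)\le\frac{\kappa^2|\lambda|^2}{t-s},\qquad |D_{s,1}f|\le\frac{\kappa}{\sqrt{1-s}}.\tag{1}$$

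The assumption can be checked from the coefficients. Consider $dS_t=b(S_t)dt+\sigma(S_t)dW_t$ with smooth coefficients and invertible $\sigma$. Let $\mathcal L$ be its generator, $A=\sigma\sigma^\top$, and $\Gamma(g,h)=\langle\nabla g,A\nabla h\rangle$.

**Proposition 2.** *Suppose that the Riemannian metric $A^{-1}$ is complete and that, for some $K\ge0$, the Bakry–Émery condition*
$$\mathcal L\Gamma(g,g)-2\Gamma(g,\mathcal Lg)\ge-2K\,\Gamma(g,g)\tag{2}$$
*holds for all smooth $g$. Then Assumption 1 holds with $\kappa=e^K$. The hypotheses are satisfied in each of the following cases.*

*(a) The matrix $\sigma$ is constant, and $\langle v,\sigma^{-1}Db(x)\sigma v\rangle\le K|v|^2$ for all $x$ and $v$.*

*(b) The matrix $A$ is uniformly elliptic, and the entries of $A$ and $b$ are bounded together with their partial derivatives up to order two. Moreover, there is a graph on the factors such that $A_{ij}=0$ unless $i,j$ are equal or adjacent, and $b_i$ and $A_{ij}$ depend only on the indexed factors and their neighbors. Here $K$ depends on these bounds and on the maximal degree, but not on $d$.*

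In logarithmic coordinates, case (a) contains geometric Brownian motions with any nonsingular correlation matrix, with $\kappa=1$. It also contains models with nonlinear interacting drifts. Case (b) contains uniformly elliptic local- and stochastic-volatility models with sparse interactions.

### 4.2. Basic Idea of the Method

Fix $r<t<1$. We want to estimate $p_t-p_r$ with a variance of order $t-r$. The construction has three ingredients. The first writes the increment exactly as an average of directional derivatives along a bridge between the two observed states.

**Lemma 1.** *Under Assumption 1,*
$$p_t-p_r=\int_r^t\mathrm E\big[\langle D_{s,1}f(S_s),a_{s,t}(S_s,S_t)\rangle\,\big|\,S_r,S_t\big]\,ds.\tag{3}$$

Substituting the likelihood-ratio estimator of $D_{s,1}f$ into (3) would produce an inner product of two independent weights, whose variance grows with the dimension. To avoid it, we first represent both weights by standard normal vectors.

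**Lemma 2.** *There is a universal constant $c_0\ge1$ with the following property. Under Assumption 1, there is a law $\mathcal C_{s,t,x}$ of a pair $(Y,\xi)$, measurable in $(s,t,x)$, under which*
$$Y\sim P_{s,t}(x,\cdot),\qquad \xi\sim N(0,I_k),\qquad \mathrm E[\xi\mid Y]=\frac{\sqrt{t-s}}{c_0\kappa}\,a_{s,t}(x,Y).$$

We then *correlate* the two normal vectors instead of multiplying them. Randomizing the correlation isolates the linear term.

**Lemma 3.** *For each integer $m\ge1$, there is a random pair $(\rho,\omega)$ with $|\rho|\le1/2$ and $|\omega|\le2m$ that has the following property. Let $\xi,\xi'$ be independent $N(0,I_k)$ vectors, independent of $(\rho,\omega)$. For every Borel $g:\mathbb R^k\to[0,1]$,*
$$\mathrm E\big[\omega\,g(\rho\xi+\sqrt{1-\rho^2}\,\xi')\,\big|\,\xi\big]=\big\langle\mathrm E[\xi'g(\xi')],\xi\big\rangle+e(\xi),\qquad\|e(\xi)\|_2\le m2^{-m}.$$

Given the observed $S_r$ and $S_t$, one *replicate* is generated as follows.

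1. Draw $s\in(r,t)$ with density $1/\big(2\sqrt{(t-r)(t-s)}\big)$.
2. Draw $X$ afresh from the conditional law of $S_s$ given $(S_r,S_t)$.
3. Draw $\xi$ from $\mathcal C_{s,t,X}$, conditionally on $Y=S_t$.
4. Draw independent $(\rho,\omega)$ and $\xi'$, and set $\zeta=\rho\xi+\sqrt{1-\rho^2}\,\xi'$.
5. Draw the scenario $Z$ as the first component of $\mathcal C_{s,1,X}$, conditionally on the second being $\zeta$.
6. Return $\Omega f(Z)$, where $\Omega=2c_0^2\kappa^2\,\omega\sqrt{(t-r)/(1-s)}$.

The observed market move is small, but its normal representative $\xi$ steers the scenario with a correlation that does not shrink with $t-r$. The small factor $\sqrt{t-r}$ appears in the weight instead.

**Theorem 1.** *Suppose that Assumption 1 holds. For $0\le r<t<1$, let $\Lambda_{r,t}=4c_0^2\kappa^2m\sqrt{(t-r)/(1-t)}$. Then, for every Borel $f:\mathbb R^d\to[0,1]$,*
$$|\Omega f(Z)|\le\Lambda_{r,t},\qquad\big\|\mathrm E[\Omega f(Z)\mid S]-(p_t-p_r)\big\|_2\le2^{-m}\Lambda_{r,t}.$$

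### 4.3. Analysis of the Monitor

Let $n\ge2$, and let $M\ge1$ bound the number of functions to be monitored together. Let $J$ be the largest integer with $J2^J\le n$, and set $\nu=2^J$ and $m=\lceil\log_2(M\nu^2)\rceil$. Divide $[0,1]$ into $\nu$ equal *ticks*. Offline, estimate $p_0$ by the average $\hat p_0$ of $n$ ordinary Monte Carlo results.

For $0\le\ell<J$, a *block* of level $\ell$ is an interval $(j2^\ell/\nu,(j+1)2^\ell/\nu]$ that ends before time one. During each of the $2^\ell$ ticks that follow a block, run one independent replicate for the increment over that block. The average of these replicates is the block estimate. Each tick needs at most $J$ revaluations, and $J/n\le1/\nu$, so the monitor is paced.

For $t\in[i/\nu,(i+1)/\nu)$, let
$$i_\ell=2^\ell\big(\lfloor i/2^\ell\rfloor-1\big)^+,\qquad 0\le\ell\le J.$$
Then $i_J=0$, $i_0=(i-1)^+$, and $(i_\ell-i_{\ell+1})/2^\ell\in\{0,1,2\}$. Hence $(i_{\ell+1}/\nu,i_\ell/\nu]$ consists of at most two blocks of level $\ell$. If it is nonempty, their estimates are complete by time $(i_\ell+2^\ell)/\nu\le i/\nu$. The monitor reports $\hat p_0$ plus the sum of these block estimates over all levels, clipped to $[0,1]$.

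**Theorem 2.** *Suppose that Assumption 1 holds. For every family $\mathcal H$ of at most $M$ Borel functions $\mathbb R^d\to[0,1]$ and every $\tau<1$,*
$$\mathrm E\Big[\max_{f\in\mathcal H}\,\sup_{t\le\tau}|\hat p_t-p_t|^2\Big]\le\frac{C\kappa^4\log^5(nM)}{(1-\tau)\,n}.\tag{4}$$
*With $M=1$, the monitor has $\mathrm{MSE}\le C\kappa^4(\log n)^6/n$ for every $f$.*

**Remark 1.** Let $\epsilon^2$ be the right side of (4) divided by $\beta\in(0,1)$. With probability at least $1-\beta$, comparing $\hat p_t$ with a risk limit $\alpha$ gives the correct safe/dangerous label at *every* $t\le\tau$ at which $|p_t-\alpha|>\epsilon$.

**Remark 2.** The scenarios and weights do not depend on $f$. If a revaluation returns the values of the individual instruments, the same revaluations serve $M$ prespecified pairs of positions and loss thresholds. Because (4) is simultaneous, the manager may choose among these pairs after seeing the estimates. This gives a guarantee for the reweighting proposed in section 2.3 of Jiang et al. (2019).

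### 4.4. Implementation for Additive Noise

In general, steps 2, 3, and 5 call for conditional sampling that may be computationally hard. For additive noise and a Lipschitz drift, two forward simulations suffice. After a linear change of coordinates, let $dS_u=b(S_u)du+dW_u$, with $b$ smooth and $\|Db\|\le K$. Put $\kappa=e^K$. Along a simulated path, let $Q_{u,u'}$ be the Jacobian of the flow from time $u$ to time $u'$, so that $\|Q_{u,u'}\|\le\kappa$.

Let $w$ be the observed noise $W-W_r$ on $[r,t]$, let $w'$ be an independent copy, and let $\psi$ be uniform on $[0,\pi/2]$. Set
$$w^\psi=w\sin\psi+w'\cos\psi,\qquad \tilde w=w\cos\psi-w'\sin\psi.$$
Simulate from $S_r$ with the noise $w^\psi$, and call the endpoint $X$. Along this path, compute $G=\int_r^tQ_{u,t}\,d\tilde w_u$ and $\Sigma=\int_r^tQ_{u,t}Q_{u,t}^\top du$. Draw $G'\sim N(0,\kappa^2(t-r)I-\Sigma)$, set $\xi=(G+G')/(\kappa\sqrt{t-r})$, and obtain $\zeta$ and $\omega$ from step 4.

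Next, let $B'$ be a Brownian bridge on $[t,1]$ from $0$ to $\sqrt{1-t}\,\zeta$, and let $B''$ be an independent Brownian motion. Simulate from $X$ with the noise
$$dB_u=H_u\,dB'_u+(I-H_uH_u^\top)^{1/2}dB''_u,\qquad H_u=Q_{t,u}/(2\kappa).$$
Call the endpoint $Z$, and set $\Omega=\pi\kappa^2\omega\sqrt{(t-r)/(1-t)}$.

**Proposition 3.** *For this model and these replicates, Theorem 1 holds with $4c_0^2$ replaced by $2\pi$. Consequently, Theorem 2 also holds.*

## 5. Lower Bounds and the Effect of Jumps

In this section, $S=(S^1,\dots,S^d)$ consists of independent copies of a real Markov process, and $(\mathcal F_t)$ is its augmented filtration. For Borel $\varphi:\mathbb R\to\{-1,1\}$, let $U_t$ be the càdlàg martingale $\mathrm E[\varphi(S^1_1)\mid\mathcal F_t]$.

**Assumption 2.** *For some $\varphi$, the martingale $U$ jumps in $(0,1)$ with positive probability, and it almost surely has no jump in any fixed Lebesgue-null set of times.*

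The assumption says that the conditional expectation of some digital payoff can jump at a continuously distributed time. The jumps may be arbitrarily small and arbitrarily rare. Every Lévy process with a nonzero Lévy measure satisfies it (Section A.9), including the log price in Merton's jump-diffusion model.

**Theorem 3.** *In each case below, there are constants $c>0$ and $d_0$, depending only on the law of $S^1$, such that the following holds for all $N,n\ge0$ and $d\ge\max(d_0,N+n)$. For every monitor of the stated kind, some indicator function $f$ satisfies the stated bound.*

*(a) Under Assumption 2, for arbitrary monitors: $\mathrm{MSE}\ge c(1+n)^{-1/2}$.*

*(b) For standard Brownian factors and restart monitors: $\mathrm{MSE}\ge c(1+n)^{-1/2}$.*

*(c) For standard Brownian factors and arbitrary monitors: $\mathrm{MSE}\ge c(1+n)^{-1}$.*

Taking $n=0$ shows that offline simulation alone has no dimension-free rate. Part (b) shows that the gain in Theorem 2 comes from the choice of scenarios. No statistical treatment of ordinary continuations can reproduce it.

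The reason for part (a) is as follows. In a short period, a diffusion moves every factor a little, and a scenario can exaggerate that move. Jumps move a fraction of about $h$ of the factors by a full step. For a book of digital options, such a move cannot be exaggerated, and the monitor does not know in advance which factors will be hit.

**Theorem 4.** *Let $S^1$ be a nondeterministic Lévy process, and let $N\ge n\ge2$. Define*
$$R_{N,n}=\sup_d\ \inf_{\text{monitors}}\ \sup_f\ \mathrm{MSE}^{1/2}.$$
*There is $c>0$, depending only on the law of $S^1$, such that*
$$\begin{aligned}
c\,n^{-1/2}&\le R_{N,n}\le C\,n^{-1/2}\log^3n&&\text{if }S^1\text{ has continuous paths},\\
c\,n^{-1/4}&\le R_{N,n}\le n^{-1/4}&&\text{otherwise}.
\end{aligned}$$
*The same bounds hold if the infimum is restricted to paced monitors.*

In this family, a dimension-free accuracy of $\epsilon$ therefore costs about $\epsilon^{-2}$ online revaluations without jumps and $\epsilon^{-4}$ with jumps. No intermediate exponent occurs.

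## 6. Conclusions and Future Research

For diffusions satisfying Assumption 1, the dimension-free guarantee of Monte Carlo extends, up to logarithms, from one estimate to continuous monitoring. Achieving it requires online scenarios that are designed around the observed move. For many independent Lévy factors with jumps, no design achieves it.

These results concern rates. The logarithmic factors are not optimized, and we do not claim that the monitor of Section 4 beats the moving average at practical budgets. Several questions remain: the exact power of the logarithm, efficient scenario generation beyond additive noise, and the rate for jump models whose dimension is smaller than the budget. We have also not verified Assumption 1 for degenerate models, such as Heston's model or states enlarged to carry path-dependent payoffs.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Given $S$, the $Y_j$ are independent, with means $p_{j^+/n}$ and variances at most $1/4$. Let $V(t)=\mathrm{Var}(p_t)$, with $V(t)=0$ for $t\le0$. Then $V$ is nondecreasing, $V\le1/4$, and $\mathrm E(p_t-p_s)^2=V(t)-V(s)$ for $s\le t$. By Jensen's inequality,
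$$\mathrm E(\hat p_t-p_t)^2\le\frac1{4\bar m}+V(t)-V\Big(t-\frac{\bar m+1}n\Big).$$
Integration gives $\mathrm{MSE}\le1/(4\bar m)+(\bar m+1)/(4n)\le n^{-1/2}$. ∎

### A.2. Proof of Proposition 2

We use Bismut's formula in the following standard form (Bismut 1984, Elworthy and Li 1994; see Wang 2014, chapter 2). Under completeness and (2), the diffusion does not explode. For $g\in C_c^\infty$, its semigroup $P_ug(x)$ is smooth in $u>0$ and $x$, and
$$\sigma(x)^\top\nabla P_ug(x)=\mathrm E_x[g(S_u)V_u],\qquad V_u=\frac1u\int_0^uQ_v^\top dW_v.$$
Here $Q$ is the damped parallel transport, expressed in the orthonormal frame $\sigma$. It is adapted, does not depend on $g$, and satisfies $\|Q_v\|\le e^{Kv}$.

Set $a_{s,t}(x,y)=\mathrm E_x[V_{t-s}\mid S_{t-s}=y]$. This is the Radon–Nikodym derivative of one measurable kernel with respect to another, so it has a jointly Borel version. For $u\le1$, the stochastic integral $\langle\lambda,V_u\rangle$ has quadratic variation at most $e^{2K}|\lambda|^2/u$. The exponential supermartingale and conditional Jensen's inequality give (i).

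For $g\in C_c^\infty$, Itô's formula for the martingale $P_{t-s}g(S_s)$ gives (ii). Suppose that functions $g_j$ satisfying (ii) converge boundedly and pointwise to $g$. Their integrands converge pointwise to $D_{s,t}g(S_s)$ and are Cauchy in $L^2$ by the Itô isometry. Thus $g$ satisfies (ii), and the monotone class theorem extends (ii) to all bounded Borel functions.

In both special cases, $A$ is bounded, so the metric is complete. In case (a), a linear change of coordinates makes $\sigma=I$. The left side of (2) is then $\|\nabla^2g\|_{\mathrm{HS}}^2-2\langle\nabla g,Db\,\nabla g\rangle$, which proves the claim.

In case (b), write subscripts of $g$ for derivatives and sum over repeated indices. The left side of (2) equals
$$A_{ij}A_{kl}g_{ik}g_{jl}+2A_{kl}(\partial_kA_{ij})g_{il}g_j-A_{ij}(\partial_jA_{kl})g_ig_{kl}+(\mathcal LA_{ij})g_ig_j-2A_{ij}(\partial_jb_k)g_ig_k.$$
The first term is at least $c_1\|\nabla^2g\|_{\mathrm{HS}}^2$. In the other terms, the coefficients are bounded and vanish unless all indices lie within a bounded graph distance of one another. Their sum is therefore at least $-c_2|\nabla g|\,\|\nabla^2g\|_{\mathrm{HS}}-c_2|\nabla g|^2$, with $c_1,c_2>0$ independent of $d$. Completing the square gives (2). ∎

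### A.3. Proofs of Lemmas 1–3

*Lemma 1.* By (1) and the Markov property, the inner product in (3) has absolute mean at most $\kappa^2/\sqrt{(1-t)(t-s)}$, which is integrable in $s$. Assumption 1(ii) gives
$$p_t-p_r=\int_r^t\langle D_{s,1}f(S_s),dW_s\rangle.\tag{5}$$
For bounded Borel $g$ and $h$, Assumption 1(ii) for $g$ and the Itô isometry yield
$$\mathrm E[h(S_r)g(S_t)(p_t-p_r)]=\int_r^t\mathrm E\big[h(S_r)\langle D_{s,1}f(S_s),D_{s,t}g(S_s)\rangle\big]ds.$$
Now $D_{s,t}g(S_s)=\mathrm E[g(S_t)a_{s,t}(S_s,S_t)\mid\mathcal F_s]$. Hence the two sides of (3) have the same expectation against every product $h(S_r)g(S_t)$. Both are integrable functions of $(S_r,S_t)$, so they agree almost surely. ∎

*Lemma 2.* We use two known results.

* Van Handel (2025, theorem 1.1): There is a universal $c_0$ such that, if $V$ is centered and $\Pr\{|\langle v,V\rangle|>x\}\le2e^{-x^2/2}$ for all unit vectors $v$ and all $x\ge0$, then $\mathrm E\phi(V)\le\mathrm E\phi(c_0\xi)$ for every convex $\phi$, where $\xi$ is standard normal. We may take $c_0\ge1$.
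* Leskelä and Vihola (2017, theorem 1.3), a measurable form of Strassen's theorem: If two probability kernels into $\mathbb R^k$ have finite first moments and are in convex order at every parameter value, then some probability kernel is a martingale coupling of them at every parameter value.

For $Y\sim P_{s,t}(x,\cdot)$, put $V=\sqrt{t-s}\,a_{s,t}(x,Y)/\kappa$. By Assumption 1(i) and Chernoff's bound, the first result applies. The second gives a measurable family of couplings $(V,\xi)$ with $\mathrm E[c_0\xi\mid V]=V$. Draw $Y$, compute $V$, and draw $\xi$ from its conditional law given $V$. This defines $\mathcal C_{s,t,x}$. Kernels between Borel spaces have jointly measurable disintegrations, which we use here and in steps 2, 3, and 5. ∎

*Lemma 3.* By Bernstein's inequality, every polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le2m\sup_{[-1/2,1/2]}|P|$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $[-1/2,1/2]$, of total variation $\bar\mu\le2m$, such that $\int\rho^j\,d\mu=1\{j=1\}$ for $0\le j\le m$. Draw $\rho$ from $|\mu|/\bar\mu$, and set $\omega=\bar\mu\,(d\mu/d|\mu|)(\rho)$.

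Let $g=\sum_jg^{(j)}$ be the Hermite expansion by degree. By Mehler's formula, the conditional expectation in the lemma is $\sum_j\mathrm E[\omega\rho^j]\,g^{(j)}(\xi)$. The terms with $j\le m$ sum to $g^{(1)}(\xi)=\langle\mathrm E[\xi'g(\xi')],\xi\rangle$. For $j>m$, we have $|\mathrm E[\omega\rho^j]|\le m2^{-m}$. Orthogonality and $\|g(\xi)\|_2\le1$ finish the proof. ∎

### A.4. Proof of Theorem 1

The first bound follows from $|\omega|\le2m$ and $s<t$.

For the second, note that $(s,S_r,X,S_t)$ has the same law as $(s,S_r,S_s,S_t)$, with $s$ independent of $S$. By the Markov property, given $(s,X)$, the pair $(S_t,\xi)$ has the law $\mathcal C_{s,t,X}$. In particular, $\xi$ is standard normal and independent of $(s,X)$.

Let $g_{s,X}(z)$ be the conditional mean of $f(Y)$ under $\mathcal C_{s,1,X}$, given that the normal component equals $z$. It takes values in $[0,1]$. By Lemma 2,
$$\mathrm E[\xi'g_{s,X}(\xi')\mid s,X]=\frac{\sqrt{1-s}}{c_0\kappa}\,D_{s,1}f(X).$$
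Lemma 3 therefore gives
$$\mathrm E[\Omega f(Z)\mid S,s,X,\xi]=2c_0\kappa\sqrt{t-r}\,\langle D_{s,1}f(X),\xi\rangle+\tilde e,$$
where $\|\tilde e\|_2\le2^{-m}\Lambda_{r,t}$ because $\xi$ is standard normal given $(s,X)$.

Next, average over $\xi$ given $(S,s,X)$. By step 3 and Lemma 2, the main term becomes
$$2\sqrt{(t-r)(t-s)}\,\langle D_{s,1}f(X),a_{s,t}(X,S_t)\rangle.$$
The prefactor cancels the density of $s$. Averaging over $(s,X)$ given $S$ thus produces the right side of (3). Conditional expectation does not increase the $L^2$ norm of $\tilde e$. ∎

### A.5. Proof of Theorem 2

Put $\Lambda=4c_0^2\kappa^2m/\sqrt{1-\tau}\ge1$. A block of level $\ell$ that is used by time $\tau$ has $\Lambda_{r,t}\le\Lambda\sqrt{2^\ell/\nu}$. We use the following consequence of the union bound: if each of $K'$ random variables has two-sided tail at most $2e^{-x^2/(2v)}$, then the largest of their squares has mean at most $2v(1+\log 2K')$.

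Clipping does not increase the error. The blocks used during tick $i$ partition $(0,i_0/\nu]$, so the unclipped error is the sum of three terms.

*Sampling error.* Given $S$, all replicates and offline results are independent. A replicate of level $\ell$ enters the estimate with absolute value at most $\Lambda(2^\ell\nu)^{-1/2}$. The squares of these bounds sum to $\Lambda^2/\nu$ for each block. For the offline results, they sum to $1/n\le\Lambda^2/\nu$. By Hoeffding's inequality, the deviation of the estimate from its conditional mean satisfies the tail bound with $v=(2J+1)\Lambda^2/\nu$. There are at most $\nu M$ pairs $(i,f)$, so the largest squared deviation has mean at most $CJ\Lambda^2\log(2\nu M)/\nu$.

*Bias.* There are fewer than $2\nu$ blocks. Bound the largest conditional bias by the sum of the absolute conditional biases over all $f\in\mathcal H$ and all blocks that end by time $\tau$. By Theorem 1, its $L^2$ norm is at most $2\nu M2^{-m}\Lambda\le2\Lambda/\nu$.

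*Lag.* The remaining term is $p_{i_0/\nu}-p_t$, where $t-i_0/\nu\le2/\nu$. By (1) and (5), $p$ is a continuous martingale whose quadratic variation over such an interval within $[0,\tau]$ is at most $v=2\kappa^2/((1-\tau)\nu)$. The exponential maximal inequality gives the tail bound, with this $v$, for the largest lag in each tick. The largest squared lag thus has mean at most $C\Lambda^2\log(2\nu M)/\nu$.

The maximality of $J$ gives $\nu\ge n/(4J)$. Each of $J$, $m$, and $\log(2\nu M)$ is at most $C\log(nM)$. Adding the three terms proves (4).

For $M=1$, we have shown that $\mathrm E(\hat p_t-p_t)^2\le\min\{1,b_n/(1-t)\}$, where $b_n=C\kappa^4(\log n)^5/n$. We may assume that $b_n\ge1/n$. The integral over $[0,1]$ is then at most $b_n(1+\log n)$. ∎

### A.6. Proof of Proposition 3

The function $F=P_{t,1}f$ is continuously differentiable with a bounded gradient. In this model, Bismut's formula reads
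$$\nabla F(x)=\frac1{1-t}\,\mathrm E\Big[f(S_1)\int_t^1Q_{t,u}^\top dW_u\,\Big|\,S_t=x\Big].$$

For each $\psi$, the processes $w^\psi$ and $\tilde w=\partial_\psi w^\psi$ are independent Brownian motions. Differentiating the integral equation of the path gives $\partial_\psi X=G$. (The integral defining $G$ is pathwise, because $u\mapsto Q_{u,t}$ is continuously differentiable.) Given $(\psi,S_r,w^\psi)$, we have $G\sim N(0,\Sigma)$ and $\Sigma\preceq\kappa^2(t-r)I$. Hence $\xi$ is standard normal and independent of $X$.

At $\psi=\pi/2$, we have $X=S_t$. At $\psi=0$, the law of $X$ given $S$ is $P_{r,t}(S_r,\cdot)$. Integrating in $\psi$, and using that $G'$ is conditionally centered, we obtain
$$p_t-p_r=\frac\pi2\,\kappa\sqrt{t-r}\;\mathrm E[\langle\nabla F(X),\xi\rangle\mid S].\tag{6}$$

Now fix $X$, and let $\zeta$ be standard normal. Then $B'$ is a Brownian motion, and so is $B$, by Lévy's characterization. The martingale $B'-\int H^\top dB$ has zero covariation with $B$. It is therefore orthogonal to $f(Z)$, which is a functional of $B$. Consequently,
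$$\mathrm E[\zeta f(Z)]=\frac1{\sqrt{1-t}}\,\mathrm E\Big[f(Z)\int_t^1H_u^\top dB_u\Big]=\frac{\sqrt{1-t}}{2\kappa}\nabla F(X).$$
Apply Lemma 3 to $g(z)=\mathrm E[f(Z)\mid X,\zeta=z]$, multiply by $\pi\kappa^2\sqrt{(t-r)/(1-t)}$, and use (6). This gives the bias bound, and $|\omega|\le2m$ gives the bound on the weight. Section A.5 uses only these two bounds and the conditional independence of the replicates. ∎

### A.7. Two Lemmas for the Lower Bounds

Fix $\varphi$, and let $v(x)=d^{-1/2}(\varphi(x_1),\dots,\varphi(x_d))$, which is a unit vector. Draw a random portfolio
$$L(x)=\langle\theta,v(x)\rangle+\varepsilon_{v(x)},\qquad f=1\{L>0\}.$$
Here $\theta\sim N(0,I_d)$, and the $\varepsilon_v$, for $v\in\{\pm d^{-1/2}\}^d$, are standard normal. All are independent of one another, of $S$, and of the seed. Once drawn, $f$ is a deterministic function. Expectations below include this draw. Write $\gamma_t=(1+\mathrm EU_t^2)/2$.

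**Lemma 4.** *Let $d\ge N+n$ and $0\le s<t<1$. Let $\bar n$ be the expected number of revaluations launched in $(s,t]$. Suppose that one of the following holds.*

*(a) The monitor is arbitrary, $\delta>0$, and $q=\Pr\{|U_t-U_s|\ge\delta\}>0$.*

*(b) The factors are standard Brownian motions, $\varphi$ is the sign function, the monitor is a restart monitor, $\delta=1$, and $q=\mathrm E(U_t-U_s)^2$.*

*Then*
$$\mathrm E(\hat p_t-p_t)^2\ge\frac{\delta^2}{168\pi\,(1/q+\bar n)}-\frac{\gamma_t^d}4.$$

*Proof.* Let $U^i$ be the martingale of factor $i$, let $\mathbf U=(U^1,\dots,U^d)$, and put $\Delta_i=U^i_t-U^i_s$. In case (a), set $\eta_i=\mathrm{sign}(\Delta_i)1\{|\Delta_i|\ge\delta\}$ and $w_i=\eta_i-\mathrm E[\eta_i\mid\mathcal F_s]$. In case (b), set $w_i=\Delta_i$. In both cases, $w_i$ depends only on factor $i$ up to time $t$. Given $\mathcal F_s$, the $w_i$ are independent and centered. Moreover,
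$$\mathrm Ew_i^2\le q,\qquad\mathrm E[w_iU_t^i]=\mathrm E[w_i\Delta_i]\ge\delta q.\tag{7}$$

*Step 1: Smoothing the target.* Let $\pi_t$ be the conditional law of $v(S_1)$ given $\mathcal F_t$. Define $\bar p=\sum_v\pi_t(v)\Phi(\langle\theta,v\rangle)$, where $\Phi$ is the standard normal distribution function. This is the mean of $p_t$ over the independent variables $\varepsilon_v$. Hence
$$\mathrm E(p_t-\bar p)^2\le\tfrac14\,\mathrm E\sum_v\pi_t(v)^2=\tfrac14\gamma_t^d.\tag{8}$$
Let $\partial_w$ denote the derivative in $\theta$ in the direction $w=(w_1,\dots,w_d)$. Every unit vector $v$ satisfies $\mathrm E\Phi'(\langle\theta,v\rangle)=(4\pi)^{-1/2}$. By (7),
$$\mathrm E\,\partial_w\bar p=(4\pi)^{-1/2}\,\mathrm E\langle w,v(S_1)\rangle\ge\delta q\sqrt{d/(4\pi)}.\tag{9}$$

*Step 2: A van Trees inequality* (compare Gill and Levit 1995). Let $\mathcal D$ consist of the entire path $S$, the seed, and the exact losses at the scenarios launched by time $t$. Both $\hat p_t$ and $w$ are $\mathcal D$-measurable. Write $v_j$ for the vector $v(x)$ of the $j$th scenario and $\tau_j$ for its launch time.

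A new vector $v_j$ reveals $\langle\theta,v_j\rangle$ plus fresh standard normal noise, and a repeated vector reveals nothing. Each design choice is determined by the path, the seed, and the earlier results. Therefore, given $\mathcal D$, the vector $\theta$ is normal with precision matrix $\Pi=I+\sum v_jv_j^\top$, where the sum is over the distinct vectors launched by time $t$.

Gaussian integration by parts gives $\mathrm E[\partial_w\bar p\mid\mathcal D]=\mathrm{Cov}(\bar p,w^\top\Pi\theta\mid\mathcal D)$. Also, $\mathrm{Var}(w^\top\Pi\theta\mid\mathcal D)=w^\top\Pi w$. By the Cauchy–Schwarz inequality,
$$\mathrm E(\hat p_t-\bar p)^2\ge\mathrm E\,\mathrm{Var}(\bar p\mid\mathcal D)\ge\frac{(\mathrm E\,\partial_w\bar p)^2}{\mathrm E|w|^2+\mathrm E\sum_{\tau_j\le t}\langle v_j,w\rangle^2}.\tag{10}$$

*Step 3: Early revaluations.* We have $\mathrm E|w|^2\le dq$. The vector $v_j1\{\tau_j\le s\}$ is determined by $\mathcal F_s$, the seed, and the portfolio. Given these, the $w_i$ are independent and centered, so $\mathrm E[\langle v_j,w\rangle^21\{\tau_j\le s\}]\le q$. The revaluations launched by time $s$ thus contribute at most $(N+n)q\le dq$ to the denominator of (10).

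*Step 4: Recent revaluations.* In case (a), put $\Xi=\sum_i|w_i|$. Then $\langle v_j,w\rangle^2\le\Xi^2/d$.

In case (b), put $\Xi=\sum_i|w_i|\sup_{u\in[s,t]}|U^i_u-U^i_s|$. Condition on the entire path, the portfolio, and all randomness used before the $j$th draw. The coordinates of $\sqrt d\,v_j$ are then independent signs with mean vector $\mathbf U_{\tau_j}$. On $\{s<\tau_j\le t\}$, the conditional mean of $\langle v_j,w\rangle^2$ is at most
$$\frac{\langle\mathbf U_{\tau_j},w\rangle^2+|w|^2}d\le\frac{2\Xi^2+2\langle\mathbf U_s,w\rangle^2+|w|^2}d.$$
As in Step 3, $\mathrm E\langle\mathbf U_s,w\rangle^2\le dq$.

In both cases, $\Xi$ is a sum of independent terms, with $\mathrm E\Xi\le2dq$ and $\mathrm{Var}\,\Xi\le4dq$. In case (b), the first bound follows from the Cauchy–Schwarz and Doob inequalities, and the second from $|U^i|\le1$. Let $n'\le n$ be the number of launches in $(s,t]$. Using $\Xi^2\le2(\mathrm E\Xi)^2+2(\Xi-\mathrm E\Xi)^2$, we get
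$$\mathrm E\sum_{s<\tau_j\le t}\langle v_j,w\rangle^2\le\frac2d\,\mathrm E[n'\Xi^2]+3nq\le16dq^2\bar n+19nq.$$

The denominator of (10) is therefore at most $21dq(1+q\bar n)$. By (9),
$$\mathrm E(\hat p_t-\bar p)^2\ge\frac{\delta^2}{84\pi(1/q+\bar n)}.$$
The inequality $(\hat p_t-p_t)^2\ge\frac12(\hat p_t-\bar p)^2-(p_t-\bar p)^2$ and (8) complete the proof. ∎

**Lemma 5.** *Under Assumption 2, there are $\delta,c_1,h_0>0$, $\gamma<1$, and a Borel set $\mathcal T\subset[h_0,1)$ of positive measure such that, for all $t\in\mathcal T$ and $0<h\le h_0$,*
$$\Pr\{|U_t-U_{t-h}|\ge\delta\}\ge c_1h,\qquad\gamma_t\le\gamma.$$

*Proof.* Choose $\delta$ so that the first time $\vartheta$ at which $U$ has a jump larger than $3\delta$ in absolute value lies in $(0,1)$ with positive probability. Let $E_j$ be the event on which:

* $\vartheta\in(1/j,1-1/j)$;
* $U$ stays within $\delta$ of $U_{\vartheta-}$ on $[\vartheta-1/j,\vartheta)$;
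* $U$ stays within $\delta$ of $U_\vartheta$ on $[\vartheta,\vartheta+1/j]$.

Because $U$ is càdlàg, $\Pr(E_j)>0$ for some $j$. The measure $\mu(\cdot)=\Pr\{\vartheta\in\cdot\,,E_j\}$ is nonzero, and it is absolutely continuous by Assumption 2. For $h\le\min(t,1/j)$,
$$\Pr\{|U_t-U_{t-h}|\ge\delta\}\ge\mu((t-h,t]).$$

By Lebesgue's differentiation theorem, $\mu((t-h,t])/h$ has a positive limit on a set of times of positive measure. A countable union argument gives $c_1>0$, $h_0\in(0,1/j]$, and a set $\mathcal T_0\subset[h_0,1)$ of positive measure on which the first claim holds.

Choose $t_0$ that splits $\mathcal T_0$ into two parts of positive measure, and let $\mathcal T=\mathcal T_0\cap[0,t_0]$. The martingale has a nonzero increment after $t_0$, so $\mathrm EU_{t_0}^2<1$. Take $\gamma=\gamma_{t_0}$. ∎

### A.8. Proof of Theorem 3

It suffices to bound the MSE averaged over the random portfolio.

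(a) Set $h=h_0/\sqrt{1+n}$, and apply Lemma 4(a) with $s=t-h$ for $t\in\mathcal T$. Each launch belongs to $(t-h,t]$ for a set of $t$ of measure at most $h$, and offline launches never do. Hence $\int_{\mathcal T}\bar n\,dt\le nh$. By Lemma 5 and the Cauchy–Schwarz inequality,
$$\int_{\mathcal T}\frac{dt}{1/q+\bar n}\ge\frac{|\mathcal T|^2}{1/(c_1h)+nh}\ge\frac{c_2}{\sqrt{1+n}},$$
where $c_2>0$ depends only on the law of $S^1$. Finally, $(1+n)\gamma^d\le(1+d)\gamma^d\to0$ as $d\to\infty$. For $d\ge d_0$, the term $\gamma^d/4$ is therefore at most half of the main term.

(b) Here $U_t=2\Phi(S^1_t/\sqrt{1-t})-1$. Two conditionally independent continuations from time $t$ have terminal values with correlation $t$, so Sheppard's formula gives $\mathrm EU_t^2=(2/\pi)\arcsin t$. Thus $\mathrm E(U_t-U_{t-h})^2\ge2h/\pi$. Repeat part (a) with Lemma 4(b), $\mathcal T=[1/4,1/2]$, $h_0=1/4$, and $\gamma=\gamma_{1/2}=2/3$.

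(c) With the same $U$ and $\mathcal T$, apply Lemma 4(a) with $s=0$ and $\delta=1/2$. The probability $q=\Pr\{|U_t|\ge1/2\}$ is bounded below on $\mathcal T$, and $\bar n\le n$. The term $\gamma^d/4$ is absorbed as before. ∎

### A.9. Proof of Theorem 4

A continuous nondeterministic Lévy process is a Brownian motion with drift and positive volatility. Subtracting the drift and rescaling reduces the problem to standard Brownian motion. Proposition 2, Theorem 2, and Theorem 3(c) then give the first pair of bounds.

Otherwise, the Lévy measure is nonzero, and Proposition 1 gives the upper bound. For the lower bound, we verify Assumption 2. By the martingale representation theorem for Lévy processes, $U$ is the sum of a constant, a Brownian integral, and a compensated Poisson integral. It therefore jumps only when $S^1$ does, and $S^1$ almost surely has no jump in a fixed null set of times.

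Suppose that $U$ were almost surely continuous on $(0,1)$ for every $\varphi$. By linearity and uniform approximation, the same would hold for the martingale generated by any bounded Borel function of $S^1_1$. In particular, it would hold for
$$\mathrm E\big[e^{\mathrm i\lambda S_1^1}\mid\mathcal F_t\big]=e^{\mathrm i\lambda S_t^1+(1-t)\Psi(\lambda)},$$
where $\Psi$ is the characteristic exponent. Every jump $x$ of $S^1$ in $(0,1)$ would then satisfy $e^{\mathrm i\lambda x}=1$ for all rational $\lambda$, which forces $x=0$. This contradicts the nonzero Lévy measure. Hence Assumption 2 holds, and Theorem 3(a) applies. ∎

## References

Bismut JM (1984) *Large Deviations and the Malliavin Calculus* (Birkhäuser, Boston).

Boudabsa L, Filipović D (2022) Machine learning with kernels for portfolio valuation and risk management. *Finance Stochastics* 26(2):131–172.

Broadie M, Glasserman P (2004) A stochastic mesh method for pricing high-dimensional American options. *J. Comput. Finance* 7(4):35–72.

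De A, Mossel E, Neeman J (2019) Is your function low dimensional? *Proc. Conf. Learning Theory*. arXiv:1806.10057.

Dharangutte P, Musco C (2021) Dynamic trace estimation. *Adv. Neural Inform. Processing Systems* 34.

Elworthy KD, Li XM (1994) Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125(1):252–286.

Feng M, Staum J (2017) Green simulation: Reusing the output of repeated experiments. *ACM Trans. Modeling Comput. Simulation* 27(4):1–28.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56(3):607–617.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1(1–2):59–79.

Gokhale P, Khodak M, Silwal S (2026) Dynamic estimation of slowly varying sequences. arXiv:2606.23655.

Gordy MB, Juneja S (2010) Nested simulation in portfolio risk measurement. *Management Sci.* 56(10):1833–1848.

Hong LJ, Jiang G (2019) Offline simulation online application: A new framework of simulation-based decision making. *Asia-Pacific J. Oper. Res.* 36(6).

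Ivanisvili P, van Handel R, Volberg A (2020) Rademacher type and Enflo type coincide. *Ann. Math.* 192(2):665–678.

Jiang G, Hong LJ, Nelson BL (2019) Online risk monitoring using offline simulation. *INFORMS J. Comput.*, https://doi.org/10.1287/ijoc.2019.0892.

Leskelä L, Vihola M (2017) Conditional convex orders and measurable martingale couplings. *Bernoulli* 23(4A):2784–2807. arXiv:1404.0999.

Pisier G (1989) *The Volume of Convex Bodies and Banach Space Geometry* (Cambridge University Press, Cambridge, UK).

van Handel R (2025) On the subgaussian comparison theorem. arXiv:2512.18588.

Wang DY, Liang G, Zhang K, Zhu Q (2026) Reliable real-time value at risk estimation via quantile regression forest with conformal calibration. arXiv:2602.01912.

Wang FY (2014) *Analysis for Diffusion Processes on Riemannian Manifolds* (World Scientific, Singapore).

Woodruff DP, Zhang F, Zhang Q (2022) Optimal query complexities for dynamic trace estimation. *Adv. Neural Inform. Processing Systems* 35.
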